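\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand\cost{\mathrm{COST}}
\newcommand\dist{\operatorname{dist}}

\begin{document}
\title{FAST MULTIPOLE SUMMATION AT AN ASYMPTOTIC COST PER PARTICLE SUBPOLYNOMIAL IN THE NUMBER OF DIGITS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
The adaptive fast multipole method (FMM) sums a kernel over $N$ arbitrarily placed particles in $O(N)$ operations. In three dimensions, its constant grows like a power of the number $p$ of correct bits. We show that, for large $N$, no positive power of $p$ is necessary. In any fixed dimension, for every asymptotically smooth kernel and every distribution of $N\ge 2^{p^C}$ particles, the sum can be evaluated with the usual pairwise error bound in $N\,2^{O(\sqrt{\log p})}$ operations. Arithmetic is exact, and constants that depend on the kernel and the positions are precomputed.

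Much smaller $N$ suffices on self-similar point sets with the open set condition, provided the kernel is invariant under translations and under the orthogonal parts of the generating maps. There the same bound holds for every $p$ polylogarithmic in $N$, and the cost is $Np^{o(1)}$ whenever $p=N^{o(1)}$. For example, Coulomb sums on generalized Cantor sets can be evaluated to accuracy $N^{-A}$ in $N\,2^{O(\sqrt{\log\log N})}$ operations. The proofs reorganize the FMM so that a few dense matrices are applied to many vectors. Conversely, we show that any bound of this kind for all such kernels gives a fast approximate method for applying an arbitrary matrix to many vectors. The results are asymptotic, and the constants are not practical.

\section*{Key words}
Adaptive fast multipole method, accuracy, self-similar set, octree, rectangular matrix multiplication

\section{Introduction}

Particle simulations, boundary integral equations and kernel methods in statistics all require sums of the form
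\begin{equation}\label{sum}
u_i=\sum_{j\ne i}K(x_i,x_j)\,\sigma_j,\qquad i=1,\dots,N,
\end{equation}
where the $x_i$ are points of $\mathbb R^D$, the $\sigma_j$ are charges, and $K$ is smooth away from the diagonal. Often the points are fixed and the sum is needed for many charge vectors. The fast multipole method of Greengard and Rokhlin \cite{GR87} evaluates \eqref{sum} to $p$ bits in $c(p)N$ operations. Suitable adaptive versions do so for every distribution of points \cite{Nabors,CK,Aluru,PD}. What remains to be optimized is the constant $c(p)$.

Pouransari and Darve \cite{PD} studied this constant as $N\to\infty$ along generalized Cantor sets of dimension $d$. In their model, the near-field and far-field interactions at the best tree depth cost about $2\sqrt{\alpha\beta}\,(3\sqrt2)^dN$. Here $\alpha$ is the cost of one particle-to-particle (P2P) interaction and $\beta$ is that of one multipole-to-local (M2L) translation. The work of forming and evaluating expansions (P2M and L2P) is added as a fixed cost. Both $\beta$ and this fixed cost grow with the accuracy. Earlier results on this growth are of three kinds.
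\begin{enumerate}
\item In three dimensions, the standard count for the Laplace kernel is $O(Np^2)$ \cite{GR97,CGR}. Methods based on tensor-product interpolation spend on the order of $p^3$ operations or more on each particle \cite{FD,JG}.
\item For potentials in the plane, fast arithmetic with polynomials of one complex variable reduces the factor to a power of $\log p$ \cite{PRT}.
\item Variable-order methods \cite{Sauter} reach the discretization error of certain boundary element schemes in linear time. They do not approximate every pairwise interaction to $p$ bits.
\end{enumerate}
All published bounds that we know for arbitrary points in three dimensions contain a positive power of $p$. This is what one would expect: a leaf with $S$ particles costs about $S$ operations per particle in the near field, while its expansion, of length at least $p^2$, is shared among only $S$ particles. We show that this trade-off can be avoided when $N$ is large.

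In \S\ref{fmm}, we fix the class of kernels and the cost model, and recall the adaptive FMM. We count exact linear operations on the charges. Building the tree and computing the constants are not counted. In \S\ref{batch}, we show that an arbitrary $s\times s$ matrix can be applied to sufficiently many vectors at a cost of $s\,2^{O(\sqrt{\log s})}$ per vector.

In \S\ref{general}, we prove the main result, Theorem~\ref{main}. For every asymptotically smooth kernel and every set of $N$ points in a fixed dimension, the cost of \eqref{sum} is at most
\[
N\,2^{C\sqrt{\log p}}+2^{p^C}.
\]
Thus, as $N\to\infty$, the cost per particle is bounded by a function of $p$ that grows more slowly than every positive power. The kernel need not be translation invariant, and the tree may have any depth. The proof cuts the tree into $O(1+N/S)$ pieces and reduces all interactions to that many direct sums of size $O(S)$. After a rescaling and a rounding, the matrices of these sums come from a finite list that does not depend on $N$. Hence most of them occur many times.

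In \S\ref{fractal}, we turn to self-similar sets with the open set condition, and to translation-invariant kernels that share their rotations. Here the matrices repeat exactly, and the second term becomes far smaller. The cost is $Np^{o(1)}$ for all $p=N^{o(1)}$. This includes the usual regime $p=O(\log N)$ on Cantor sets and Sierpinski sets. We also treat curved images of such sets and well-conditioned positive definite systems. In \S\ref{limits}, we show that fast products with a repeated matrix are unavoidable in a bound that covers all kernels, and that the second term above cannot be deleted.

Several ingredients are borrowed. The qualitative form of the result of \S\ref{batch} is due to Lotti and Romani \cite{LR}. Our explicit version follows the group-theoretic form \cite{CKSU} of the method of Coppersmith and Winograd \cite{CW}. Collecting equal M2L operators into matrix--matrix products is common practice \cite{CFR,Flash}, where the aim is efficient use of the hardware. Repeated blocks in Sierpinski antennas were exploited in \cite{Parron}. Cutting a tree into small pieces is a standard device \cite{Fred}, and so is the observation that small subproblems must repeat \cite{ADKF}. Our contribution is to reduce the whole summation, including the near field and the particle operators, to repeated matrices of total dimension $O(N)$ for large $N$, while keeping the pairwise error bound.

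\section{Adaptive fast multipole method}\label{fmm}

The particles form a set $X$ of $N\ge2$ distinct points in $[0,1)^D$. Distances are Euclidean, logarithms are to base 2, and $p\ge2$ is an integer.

\begin{definition}[admissible kernel]
A kernel $K(x,y)$, defined for distinct $x,y\in[0,1]^D$, is \emph{admissible} with constants $\gamma\ge0$, $\Lambda\ge1$ and $0<\rho<1/2$ if the following holds. For all $x\ne y$, it extends holomorphically to
\[
\{(x',y')\in\mathbb C^D\times\mathbb C^D:\ |x'-x|\le\rho|x-y|,\ |y'-y|\le\rho|x-y|\},
\]
with modulus at most $\Lambda|x-y|^{-\gamma}$ there.
\end{definition}

This is the usual condition of asymptotic smoothness. It holds for the Coulomb and Yukawa kernels and for the components of the Stokes and elasticity kernels in three dimensions. Unless stated otherwise, implied constants depend only on $D,\gamma,\Lambda,\rho$.

\begin{definition}[cost]
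An \emph{operation} forms $\alpha v+\beta v'$, where $v,v'$ are inputs or earlier results and $\alpha,\beta$ are complex constants. A fixed sequence of operations with designated outputs applies a matrix to the input vector. We write $\cost(K,X,p)$ for the least number of operations needed to apply some matrix $\widetilde K$ with zero diagonal and
\begin{equation}\label{accuracy}
|\widetilde K_{ij}-K(x_i,x_j)|\le2^{-p}|x_i-x_j|^{-\gamma}\qquad(i\ne j).
\end{equation}
\end{definition}

\begin{remark}
The sequence and its constants may depend on $K$, $X$ and $p$, but not on the charges. Condition \eqref{accuracy} gives the standard FMM guarantee: the error in $u_i$ is at most $2^{-p}\sum_{j\ne i}|\sigma_j|\,|x_i-x_j|^{-\gamma}$. All operations are linear, so nothing is gained by packing several numbers into the digits of one.
\end{remark}

We use Chebyshev interpolation with $r$ points in each direction, as in \cite{FD}, and put $R=r^D$. A cube $I$, of any orientation, has $R$ interpolation points $\xi_{I,a}$, which we call its \emph{proxies}. Its Lagrange polynomials $L_{I,a}$ satisfy
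\begin{equation}\label{leb}
\sum_a|L_{I,a}(x)|\le R\qquad(x\in I).
\end{equation}
Interpolation reproduces polynomials, so for cubes $I$ and $I'$ with parallel sides,
\begin{equation}\label{nest}
L_{I,a}(x)=\sum_bL_{I,a}(\xi_{I',b})\,L_{I',b}(x).
\end{equation}
We also regard a point as a cube of side 0, with itself as its only proxy and with $L=1$. Two cubes are \emph{separated} if their distance is positive and is at least the side of each. In that case $\dist(I,J)\le|x-y|\le(1+2\sqrt D)\dist(I,J)$ on $I\times J$.

\begin{lemma}[interpolation]\label{interp}
There is $\theta\in(0,1)$ such that, for separated cubes $I,J\subseteq[0,1]^D$ and all $x\in I$, $y\in J$,
\[
\Big|K(x,y)-\sum_{a,b}L_{I,a}(x)\,K(\xi_{I,a},\xi_{J,b})\,L_{J,b}(y)\Big|=O(\theta^r)\,|x-y|^{-\gamma}.
\]
\end{lemma}
\begin{proof}
This is standard; see \cite[Chapter 4]{Borm}. Along each edge direction of either cube, with the other variables real, $K$ extends to a Bernstein ellipse of fixed parameter. It is bounded there by $\Lambda\dist(I,J)^{-\gamma}$, so the one-dimensional errors decay geometrically. Interpolating in the variables one at a time multiplies these errors by at most $R^2$, which is absorbed by increasing $\theta$.
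\end{proof}

Our tree consists of all half-open dyadic cubes of levels $0,\dots,l_{\max}$ that contain a particle. Two nodes of the same level are \emph{adjacent} if their closures meet. We take $l_{\max}$ so large that distinct particles lie in non-adjacent leaves. As in the extended tree of \cite{PD}, all leaves are at the same level. None of our bounds depends on $l_{\max}$.

\begin{definition}[separating nodes and pieces]
\leavevmode
\begin{itemize}
\item For $x\ne y$, let $l(x,y)$ be the first level at which the dyadic cubes containing $x$ and $y$ are not adjacent. These two cubes are the \emph{separating nodes} of $(x,y)$. They are separated, and their parents are adjacent.
\item Suppose the nodes of the tree are partitioned into connected sets, called \emph{pieces}. The highest node of a piece $P$ is its \emph{top}, and $l_P$ is the level of the top.
\item An ordered pair of pieces $(P,Q)$ \emph{interacts} if the separating nodes of some pair of particles lie in $P$ and $Q$, respectively. We allow $P=Q$.
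\end{itemize}
\end{definition}

The next lemma extends the count of M2L operations in \cite{PD} to arbitrary pieces.

\begin{lemma}[interacting pieces]\label{pairs}
In any partition of the tree into $M$ pieces, at most $2\cdot7^DM$ ordered pairs interact.
\end{lemma}
\begin{proof}
Let $\mu\in P$ and $\nu\in Q$ be separating nodes, and suppose $l_P\ge l_Q$. The ancestor $\nu'$ of $\nu$ at level $l_P$ lies on the path from $\nu$ to the top of $Q$. Hence $\nu'\in Q$. The ancestor of $\mu$ at that level is the top of $P$. Since the parents of $\mu$ and $\nu$ are adjacent, $\nu'$ is at most three cubes away from the top of $P$ in each direction. So there are at most $7^D$ choices of $\nu'$ for a given $P$, and $\nu'$ determines $Q$. The case $l_Q\ge l_P$ is symmetric.
\end{proof}

Let $K_r(x,y)$ be the interpolant of Lemma~\ref{interp} on the separating nodes of $(x,y)$, and put $K_r(x,x)=0$. Note that $K_r(x,y)$ depends only on the two points, and not on the other particles. We will need the usual linear bound in the following form.

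\begin{lemma}[classical FMM]\label{classical}
For any list of $N$ points of $[0,1)^D$, the matrix $(K_r(x_i,x_j))$ can be applied exactly in $O(NR^2)$ operations.
\end{lemma}
\begin{proof}
Merge repeated points. Take as pieces the maximal paths of nodes that contain the same set of particles. There are fewer than $2N$ of them. For every top $I$, compute the \emph{proxy charges}
\begin{equation}\label{proxy}
q_{I,a}=\sum_{y\in X\cap I}L_{I,a}(y)\,\sigma_y .
\end{equation}
This is done directly if $I$ holds one particle (P2M), and otherwise from the next tops below $I$ by \eqref{nest} (M2M).

If $(P,Q)$ interacts, then all pairs formed by a particle of $P$ and a particle of $Q$ have the same separating nodes. On these pairs, $K_r$ is one polynomial of degree less than $r$ in each variable. It is therefore represented exactly by an $R\times R$ matrix between the proxies of the two tops (M2L). By Lemma~\ref{pairs} there are $O(N)$ such matrices. The transpose of the upward pass (L2L and L2P) returns the results to the particles.
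\end{proof}

\section{Applying one matrix to many vectors}\label{batch}

The idea of this section is to place many copies of an arbitrary matrix inside a single convolution, in such a way that the copies do not interfere.

\begin{lemma}[repeated matrix]\label{mass}
Let $A$ be any complex $s\times s$ matrix, with $s\ge2$. There is an absolute constant $c$ such that $A$ can be applied exactly to $k$ vectors in at most
\[
ks\,2^{c\sqrt{\log s}}+2^{2^{c\sqrt{\log s}}}
\]
operations. For every $\eta>0$, it can also be done in $c_\eta ks^{1+\eta}+s^{c_\eta}$ operations, where $c_\eta$ depends only on $\eta$.
\end{lemma}
\begin{proof}
Let $q\ge4$ be a power of two, let $\Gamma=(\mathbb Z/2)^{\log q}$, and let $\Gamma^*=\Gamma\setminus\{0\}$. Write an element of $H=\Gamma^q$ as a list of $q/2$ pairs. A \emph{label} $\omega$ consists of a position $\ell(\omega)\in\{1,\dots,q/2\}$ and a pair in $\Gamma^*\times\Gamma^*$ for each other position. The number of labels is $k_0=(q/2)(q-1)^{q-2}$, and
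\begin{equation}\label{density}
\frac{k_0(q-1)}{|H|}=\frac12\Big(1-\frac1q\Big)^{q-1}\ge\frac1{2e}>\frac16 .
\end{equation}
For $i,j\in\Gamma^*$, define three elements of $H$:
\begin{itemize}
\item $\mathrm{in}(\omega,j)$ has the pair $(0,j)$ at position $\ell(\omega)$, and the pairs of $\omega$ elsewhere;
\item $\mathrm{out}(\omega,i)$ has the pair $(i,0)$ at position $\ell(\omega)$, and the pairs of $\omega$ elsewhere;
\item $\mathrm{sh}(\ell,i,j)$ has the pair $(i,j)$ at position $\ell$, and $(0,0)$ elsewhere.
\end{itemize}
Each of these three maps is injective. We claim that
\begin{equation}\label{triple}
\mathrm{out}(\omega',i')=\mathrm{in}(\omega,j')+\mathrm{sh}(\ell,i,j)
\iff \omega'=\omega,\ \ \ell=\ell(\omega),\ \ i'=i,\ \ j'=j .
\end{equation}
The right side implies the left because $j+j=0$. Conversely, assume the left side. The first entry of pair $\ell(\omega)$ is zero in $\mathrm{in}(\omega,j')$, while all first entries of $\mathrm{out}(\omega',i')$ are nonzero. Hence $\ell=\ell(\omega)$. The same argument with second entries gives $\ell=\ell(\omega')$. Comparing the other positions gives $\omega'=\omega$, and comparing position $\ell$ gives $i'=i$ and $j'=j$.

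Let $t$ be the least integer with $(q-1)^t\ge s$. Pad $A$ with zeros, and index its rows and columns by $(\Gamma^*)^t$. Extend the three maps to $t$-tuples, factor by factor, so that they take values in $H^t$. Then \eqref{triple} still holds. Define $g$ on $H^t$ by $g(\mathrm{sh}(\ell,i,j))=A_{ij}$ for all tuples $\ell,i,j$, and $g=0$ elsewhere.

Given $k_0^t$ vectors $v_\omega$, define $f(\mathrm{in}(\omega,j))=(v_\omega)_j$, and $f=0$ elsewhere. By \eqref{triple},
\[
(g*f)(\mathrm{out}(\omega,i))=\sum_jA_{ij}(v_\omega)_j .
\]
One convolution therefore computes all $k_0^t$ products. It takes two Walsh--Hadamard transforms and one multiplication by a fixed diagonal matrix. Since $\log|H^t|=tq\log q$, this is at most $3tq^2|H|^t$ operations.

For $k$ vectors we use at most $k/k_0^t+1$ convolutions. By \eqref{density}, $|H|^t/k_0^t\le6^t(q-1)^t\le6^tqs$. The total is at most
\[
3tq^2\big(6^tq\,sk+q^{qt}\big).
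\]
For the first bound, take $\log q=\lceil\sqrt{\log s}\,\rceil+1$, so that $t\le\lceil\sqrt{\log s}\,\rceil$. For the second, fix $q$ with $\log6/\log(q-1)\le\eta/2$. Then $6^t\le6s^{\eta/2}$, $t=O(\log s)$, and $q^{qt}$ is bounded by a fixed power of $s$.
\end{proof}

Smaller and rectangular matrices are covered by padding with zeros.

\section{Proof of the complexity bound for arbitrary distributions}\label{general}

\begin{theorem}[arbitrary distributions]\label{main}
There is a constant $C=C(D,\gamma,\Lambda,\rho)$ such that, for every admissible kernel, every set $X$ of $N$ points in $[0,1)^D$ and every $p\ge2$,
\[
\cost(K,X,p)\le N\,2^{C\sqrt{\log p}}+2^{p^C}.
\]
\end{theorem}

We treat the operators in turn. Throughout the section, $S=R^2$.

The first step replaces the usual subdivision threshold. Stopping at leaves with $S$ particles does not reduce the number of nodes to $O(N/S)$, since a long branch may shed one particle at every level. We therefore allow pieces with holes.

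\begin{definition}[holes and items]
A \emph{hole} of a piece $P$ is a top whose parent lies in $P$. We write $X_P$ for the set of particles whose leaves lie in $P$. The \emph{items} of $P$ are its holes and the particles of $X_P$. Every particle in the top of $P$ lies in exactly one item of $P$.
\end{definition}

\begin{lemma}[subdivision]\label{cut}
The tree has a partition into $M\le1+N/S$ pieces, such that every piece $P$ has fewer than $2^{D+1}$ holes and $|X_P|<2^{D+1}S$.
\end{lemma}
\begin{proof}
Assign loads from the leaves upward. A leaf has load 1. The load of any other node is the sum of what its children pass to it. A node with load less than $2S$ passes its load to its parent. A node with load at least $2S$ is declared a top, and passes $S$. The root is also a top. Each node joins the piece of the nearest top at or above it.

All loads are less than $2^{D+1}S$. The load at the top of $P$ is $|X_P|$ plus $S$ times the number of holes, which gives the two bounds on $P$. Summing the loads over the tops gives $N+S(M-1)$. This sum is at least $2S(M-1)$, so $M-1\le N/S$.
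\end{proof}

We fix this partition. For particles $x\ne y$, let the separating nodes be $\mu\in P$ and $\nu\in Q$. Let $I$ be the item of $P$ that contains $x$, and let $J$ be the item of $Q$ that contains $y$. We call $(I,J)$ an \emph{active pair}.

A \emph{small sum} is a product with a matrix $(K(z,z'))$ that has $O(S)$ targets $z$ and $O(S)$ sources $z'$. The entry is taken to be zero when $z=z'$.

\begin{lemma}[P2P, M2P, P2L \& M2L]\label{active}
Every active pair is separated, and every ordered pair of distinct particles lies in $I\times J$ for exactly one active pair $(I,J)$. The interactions between the proxies of $I$ and the proxies of $J$, over all active pairs, can be partitioned into $O(M)$ small sums.
\end{lemma}
\begin{proof}
We first show that $I\subseteq\mu$. This is clear if $I$ is a particle. If $I$ is a hole, then $I$ and $\mu$ are nested, since both contain $x$. No node of $P$ is contained in a hole of $P$, so $I\subseteq\mu$. Likewise $J\subseteq\nu$. Hence $I$ and $J$ are separated. Moreover, every pair of particles in $I\times J$ has the separating nodes $\mu,\nu$, and so gives rise to the same active pair. This proves the first statement.

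Fix an interacting pair $(P,Q)$. We group its active pairs as follows.
\begin{enumerate}
\item For each hole $I$ of $P$, the active pairs $(I,J)$ form one small sum. Its targets are the proxies of $I$, and its sources are the proxies of all these $J$.
\item For each hole $J$ of $Q$, the active pairs $(x,J)$ with $x\in X_P$ form one small sum.
\item A pair of distinct particles $x\in X_P$, $y\in X_Q$ is active exactly when $l(x,y)\ge\max(l_P,l_Q)$. Suppose $l_P\ge l_Q$. If $l_P=0$, the condition always holds. Otherwise it says that the cube of $y$ at level $l_P-1$ is adjacent to the parent of the top of $P$. This does not involve $x$. So these pairs are all the pairs of distinct points in $X_P\times Y$, for some $Y\subseteq X_Q$, and they form one small sum. The case $l_Q\ge l_P$ is symmetric.
\end{enumerate}
By Lemma~\ref{cut}, this gives $O(1)$ sums of size $O(S)$. Lemma~\ref{pairs} completes the proof.
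\end{proof}

We would like to round the small sums so that only finitely many different matrices occur. Their entries, however, may range over arbitrarily many orders of magnitude, and \eqref{accuracy} must hold for each entry. The next lemma removes the large gaps in scale first.

\begin{lemma}[rounding a small sum]\label{round}
Let $Z\subset[0,1]^D$ have $n\ge2$ points, and let $0<\delta\le1/2$. There is a matrix $\widehat K=E^T\Delta BE$ with zero diagonal and
\[
|\widehat K_{zz'}-K(z,z')|\le\delta\,|z-z'|^{-\gamma}\qquad(z\ne z'),
\]
whose factors have the following properties. The matrices $E$, $E^T$ and $\Delta$ can be applied in $O(n)$ operations. The matrix $B$ has order less than $2n$. Its entries have modulus at most 1 and lie in $2^{-b}\mathbb Z[\mathrm i]$, where $b=O(n^2\log(1/\delta))$.
\end{lemma}
\begin{proof}
Let $\eta=c\delta$, where $c\in(0,1/2)$ is a small constant. Sort the distinct nonzero distances in $Z$, and break the list wherever two consecutive values have a ratio greater than $1/\eta$. This gives bands $[\alpha_1,\beta_1],\dots,[\alpha_m,\beta_m]$ with
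\[
\beta_k<\eta\,\alpha_{k+1},\qquad \beta_k\le\eta^{-n^2}\alpha_k .
\]
Put $\beta_0=0$. For each $k$, the relation $|z-z'|\le\beta_k$ is an equivalence relation, because no distance lies in $(\beta_k,2\beta_k]$. The distinct classes of all these relations form a tree under inclusion. Its leaves are the $n$ points and its other nodes have at least two children, so it has fewer than $2n$ nodes. If a class first appears at index $k\ge1$, its children are the classes of index $k-1$ inside it.

Choose a point $z_G$ in each class $G$. Let $E$ map the charges to the total charge of each class other than the root. Both $E$ and $E^T$ take one pass through this tree. Suppose the parent of $G$ first appears at index $k$. We put
\[
\Delta_{GG}=\Lambda\alpha_k^{-\gamma},\qquad B^0_{GG'}=K(z_G,z_{G'})/\Delta_{GG}\quad\text{for each sibling }G'\ne G .
\]
All other entries of $\Delta$ and $B^0$ are zero. Since $|z_G-z_{G'}|\ge\alpha_k$, we have $|B^0_{GG'}|\le1$. We obtain $B$ by rounding the real and imaginary parts of $B^0$ toward zero, to multiples of $2^{-b}$.

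The diagonal of $\widehat K$ vanishes. For $z\ne z'$, there is exactly one pair of distinct siblings with $z\in G$ and $z'\in G'$. Thus $\widehat K_{zz'}=\Delta_{GG}B_{GG'}$. The distance $|z-z'|$ lies in band $k$, while $|z-z_G|$ and $|z'-z_{G'}|$ are at most $\beta_{k-1}\le\eta|z-z'|$. By Cauchy's estimate,
\[
|K(z,z')-K(z_G,z_{G'})|=O(\eta)\,|z-z'|^{-\gamma}.
\]
The rounding adds at most $2^{1-b}\Lambda\alpha_k^{-\gamma}\le2^{1-b}\Lambda\eta^{-\gamma n^2}|z-z'|^{-\gamma}$. For small $c$ and a suitable $b$ of the stated size, each error is at most $\tfrac\delta2|z-z'|^{-\gamma}$.
\end{proof}

It remains to compute the proxy charges \eqref{proxy} of the holes. If $I$ is the top of $P$, the particles of $X_P$ contribute through the P2M matrix $(L_{I,a}(y))$, of size $R\times|X_P|$. Each hole $I'$ of $P$ contributes through the M2M matrix $(L_{I,a}(\xi_{I',b}))$. We will round only the P2M matrices. The resulting error does not grow with the depth of the tree.

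\begin{lemma}[P2M \& M2M]\label{up}
Suppose every entry of every P2M matrix is changed by at most $\delta$. For a top $I$ and a particle $y\in I$, let $\widetilde L_{I,a}(y)$ be the coefficient of $\sigma_y$ in the computed value of $q_{I,a}$. Then
\[
\sum_a|\widetilde L_{I,a}(y)-L_{I,a}(y)|\le R^2\delta .
\]
\end{lemma}
\begin{proof}
Let $I'\subseteq I$ be the lowest top that contains $y$. The change at $I'$ has $\ell^1$ norm at most $R\delta$. By \eqref{nest}, the product of the M2M matrices from $I'$ to $I$ is the single matrix $(L_{I,a}(\xi_{I',b}))$. By \eqref{leb}, its columns have $\ell^1$ norm at most $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $r=C_0p$ for a large integer constant $C_0$, and let $\delta=2^{-r}$. We may assume $R^2\delta\le1$. Apply Lemma~\ref{round} to each small sum, with $Z$ the union of its sources and targets. A common value $b=O(S^2p)$ serves for all of them, and we may take it so large that $R2^{-b}\le\delta$. Write each P2M matrix as $R$ times a matrix with entries in $[-1,1]$, and round the latter toward zero to multiples of $2^{-b}$. The algorithm has five steps.
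\begin{enumerate}
\item Apply all the rounded P2M matrices.
\item Apply the M2M matrices directly, from the leaves upward.
\item Apply all the rounded small sums, and add up their results at each particle and at each proxy of a hole.
\item Apply the transpose of step 2 (L2L).
\item Apply the transpose of step 1 (L2P), and add the results to the values at the particles.
\end{enumerate}

\emph{Accuracy.} By Lemma~\ref{active}, the computed matrix has zero diagonal. Its entry for $x\ne y$ is
\[
\sum_{a,a'}\widetilde L_{I,a}(x)\,\widehat K_{\xi_{I,a}\,\xi_{J,a'}}\,\widetilde L_{J,a'}(y),
\]
where $(I,J)$ is the active pair containing $(x,y)$, and $\widetilde L=1$ for an item that is a particle. By \eqref{leb} and Lemmas~\ref{round} and~\ref{up}, this differs from the interpolant on $I\times J$ by $O(R^3\delta)|x-y|^{-\gamma}$. By Lemma~\ref{interp}, the total error is $O(\theta^r+R^32^{-r})|x-y|^{-\gamma}$. This gives \eqref{accuracy} if $C_0$ is large.

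\emph{Cost.} Steps 2 and 4 take $O(MR^2)=O(N+S)$ operations. The factors $E$, $E^T$ and $\Delta$, the scalings and the additions take $O(MS)=O(N+S)$ operations. What remains is a set of $O(M)$ products with rounded matrices, which we pad to a common order $s=O(S)=O(p^{2D})$. Their entries lie in the unit disc and in $2^{-b}\mathbb Z[\mathrm i]$. The number of different matrices is therefore at most
\[
2^{(2b+4)s^2}=2^{O(p^{8D+1})},
\]
whatever $N$, $X$ and $K$ are.

Within each of steps 1, 3 and 5, no product depends on the result of another. In each of these steps we collect the products that use the same matrix, and apply Lemma~\ref{mass} to each collection. The total is
\[
O(Ms)\,2^{c\sqrt{\log s}}+2^{O(p^{8D+1})}\,2^{2^{c\sqrt{\log s}}}.
\]
Since $Ms=O(N+S)$ and $\log s=O(\log p)$, the theorem follows.
\end{proof}

\section{Self-similar sets}\label{fractal}

The second term of Theorem~\ref{main} pays for every matrix that might occur. On a self-similar set very few do occur, provided the clusters follow the construction of the set rather than the dyadic grid.

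\begin{definition}[self-similar point set]\label{ss}
Let $f_i(x)=\lambda_iO_ix+t_i$, for $i=1,\dots,m$, be similarities of $\mathbb R^D$ with $m\ge2$, $0<\lambda_i<1$ and $O_i$ orthogonal. Suppose that an open set $U\subseteq(0,1)^D$ meets their attractor, and that the sets $f_i(U)$ are disjoint subsets of $U$. For a word $w=w_1\cdots w_n$, put $f_w=f_{w_1}\circ\dots\circ f_{w_n}$ and $\lambda_w=\lambda_{w_1}\cdots\lambda_{w_n}$. Fix $x_0\in U$, and let
\[
X_n=\{f_w(x_0):|w|=n\},\qquad N=|X_n|=m^n .
\]
\end{definition}

By Schief's theorem \cite{Schief}, whenever similarities satisfy the open set condition, the open set can be chosen to meet the attractor. Different parts of the attractor are allowed to touch. In this section $N\ge4$, and constants may also depend on the data in Definition~\ref{ss}.

\begin{theorem}[self-similar sets]\label{self}
Let $K(x,y)=\varphi(x-y)$ be admissible, and suppose that $\varphi(O_iz)=\varphi(z)$ for all $i$ and all $z\ne0$. Then
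\[
\cost(K,X_n,p)\le N\,2^{C\sqrt{\log p}}+(\log N)^C\,2^{2^{C\sqrt{\log p}}},
\]
and for every $\eta>0$,
\[
\cost(K,X_n,p)\le C_\eta Np^\eta+(p\log N)^{C_\eta}.
\]
In particular, the cost is $N\,2^{O(\sqrt{\log p})}$ if $p\le(\log N)^A$ for a fixed $A$. It is $O(Np^\eta)$ for every $\eta>0$ if $p=N^{o(1)}$.
\end{theorem}

\begin{proof}
Take $r=C_0p$ as before, and let $Q_0=[0,1]^D$. The attractor lies in $\overline U\subseteq Q_0$. A point of the attractor in $U$ therefore lies in $f_v(Q_0)$ for arbitrarily long words $v$. So we can fix a nonempty word $v$ such that
\begin{equation}\label{inside}
\dist\big(f_v(Q_0),\,\mathbb R^D\setminus U\big)\ge\lambda_v .
\end{equation}
Put $\bar m=m^{|v|}$, and let $j$ be the least positive integer with
\begin{equation}\label{choice}
(j+1)(1-1/\bar m)^j\le R^{-3}.
\end{equation}
Then $j=O(\log p)$. In this proof we set $h=j|v|$ and $S=m^h=p^{O(1)}$. If $n<h$, direct summation costs at most $S^2$, which is covered by the second term of either bound. Otherwise $X_n$ is the union of $N/S$ \emph{clusters} $f_w(X_h)$, with $|w|=n-h$. They lie in the disjoint open sets $f_w(U)$.

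\emph{Pairs within a cluster.} For distinct $z,z'\in X_h$, we have $K(f_w(z),f_w(z'))=\varphi(\lambda_w(z-z'))$. The $S\times S$ matrix of a cluster thus depends only on $\lambda_w$, which takes at most $(n+1)^m$ values. We apply these matrices exactly, using Lemma~\ref{mass} once for each value.

\emph{Items.} A particle of the cluster $f_w(X_h)$ has the form $f_{ww'}(x_0)$ with $|w'|=h$. Split $w'$ into $j$ blocks of length $|v|$. If some block equals $v$, let $uv$ be the prefix of $w'$ that ends with the first such block, and assign the particle to the cube $f_{wuv}(Q_0)$. This cube contains it. If no block equals $v$, assign the particle to itself. We again call these cubes and points items. By \eqref{choice}, the number of items of a cluster is at most
\[
\sum_{i=0}^j(\bar m-1)^i\le(j+1)(\bar m-1)^j\le S/R^3 .
\]
So there are at most $N/R^2$ proxies in all.

By \eqref{inside} and the inclusion $f_{wu}(U)\subseteq f_w(U)$, every item of the cluster lies in $f_w(U)$, at a distance from the complement that is at least its side. Items of different clusters are therefore separated.

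The P2M matrix of a cluster maps the charge of each particle to the proxies of its item, with the Lagrange weights. Particles and proxies are the images under $f_w$ of one fixed configuration, so this matrix is the same for all clusters. We apply it and its transpose by Lemma~\ref{mass}.

\emph{Pairs in different clusters.} Use Lemma~\ref{classical} on the list of all proxies. Then use it on the proxies of each cluster alone, and subtract. Since $K_r$ depends only on its two arguments, this applies exactly the matrix $F$ whose entries are $K_r(\xi,\xi')$ for proxies of different clusters, and zero for proxies of the same cluster. The cost is $O(R^2\cdot N/R^2)=O(N)$.

Let $V$ be the block diagonal P2M matrix of all the clusters. The diagonal blocks of $V^TFV$ vanish. Every other entry approximates $K(x,y)$ with error $O(R^2\theta^r)|x-y|^{-\gamma}$. This follows from \eqref{leb} and from Lemma~\ref{interp}, used once for the items and once for $K_r$. For large $C_0$ we obtain \eqref{accuracy}.

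In total, Lemma~\ref{mass} is used for at most $(n+1)^m+2$ matrices of order $S=p^{O(1)}$, and for $3N/S$ vectors. Its two bounds give the two bounds of the theorem. In each of the two special cases, the second term is $N^{o(1)}$.
\end{proof}

\begin{example}
Triple products of generalized Cantor sets, which are the benchmarks of \cite{PD}, satisfy Definition~\ref{ss} with $U=(0,1)^3$ and $O_i=I$. The Sierpinski gasket and carpet, the Menger sponge and uniform grids also satisfy it with $O_i=I$. On the corresponding sets $X_n$, every translation-invariant admissible kernel can be summed to accuracy $2^{-p}=N^{-A}$ in $N\,2^{O(\sqrt{\log\log N})}$ operations. For radial kernels, such as $1/|x-y|$, the $O_i$ may be arbitrary. Note that each particle must occupy the same relative position in its cell.
\end{example}

At polynomial accuracy, translation invariance can be relaxed.

\begin{corollary}[variable coefficients]\label{curved}
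Let $O_i=I$ for all $i$, and let $K$ be admissible. Suppose $K(x,y)=\varphi(x,x-y)$ for $0<|x-y|\le\rho$. Suppose also that, for each real $z$ with $0<|z|\le\rho$, the function $\varphi(\cdot,z)$ is holomorphic and bounded by $\Lambda|z|^{-\gamma}$ in the complex $\rho$-neighborhood of the unit cube. If $p\le A\log N$ for a fixed $A$, then $\cost(K,X_n,p)\le N\,2^{C\sqrt{\log p}}$, where $C$ also depends on $A$.
\end{corollary}
\begin{proof}
Invariance was used only for pairs within a cluster. We may assume that $N$ is large, so that $h\le n/2$. Group the clusters by the first $\lfloor n/2\rfloor$ letters of their words. There are at most $\sqrt N$ groups, each of diameter $O(N^{-c})$ for some $c>0$.

In each group, expand $\varphi$ in its first argument about a particle $x_*$ of the group. A Taylor polynomial of degree $O(1+A/c)$ has error at most $2^{-p}|x-y|^{-\gamma}$. The matrix of a cluster then becomes a sum of $O(1)$ terms $\operatorname{diag}((x-x_*)^\alpha)\,B_\alpha$, where $B_\alpha$ depends only on $\alpha$, the group and $\lambda_w$. There are $N^{1/2+o(1)}$ such matrices. The second terms of Lemma~\ref{mass} therefore add up to $N^{1/2+o(1)}$.
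\end{proof}

The corollary applies to $K(x,y)=1/|\Phi(x)-\Phi(y)|$, where $\Phi$ is a real-analytic embedding of a neighborhood of the unit cube into $\mathbb R^3$. It thus covers a curved fractal antenna, and an analytic surface patch with a uniform parameter grid.

Solving a linear system by iteration would multiply our bound by the number of iterations, which grows with $p$. This loss is avoided by iterating on the proxies only.

\begin{corollary}[linear systems]\label{solve}
In the setting of Theorem~\ref{self}, let $\mathbf K$ be the matrix of \eqref{sum}. Suppose $G=aI+b\mathbf K$, with $|b|\le1$, is Hermitian with spectrum in $[1/\kappa,1]$. If $p,\kappa\le(\log N)^A$ for a fixed $A\ge1$, then a matrix within $2^{-p}$ of $G^{-1}$ in the spectral norm can be applied in $N\,2^{O(\sqrt{\log\log N})}$ operations.
\end{corollary}
\begin{proof}
We may increase $p$ so that $p\ge\log N$. Since $x_0\in U$, distinct particles are at least $N^{-O(1)}$ apart. Let $B$ be the block diagonal part of $G$ with respect to the clusters, and put $\widetilde G=B+bV^TFV$. For large $C_0$, and for any choice of $j$, the entrywise error bound gives $\|\widetilde G-G\|\le2^{-p}/(4\kappa^2)$. Hence $\|\widetilde G^{-1}-G^{-1}\|\le2^{-p-1}$.

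The spectrum of $B$ also lies in $[1/\kappa,1]$, so that of $B^{-1/2}GB^{-1/2}$ lies in $[1/\kappa,\kappa]$. The matrix $T=I-\kappa^{-1}B^{-1}\widetilde G$ therefore satisfies $\|B^{1/2}TB^{-1/2}\|\le1-1/(2\kappa^2)$. It follows that $\kappa^{-1}\sum_{k=0}^{t}T^kB^{-1}$ is within $2^{-p-1}$ of $\widetilde G^{-1}$ for some $t=O(\kappa^2p)$.

Now $T$ is a linear combination of $I$ and $B^{-1}V^TFV$. With $W=VB^{-1}V^T$, the truncated series thus has the form
\[
c_0B^{-1}+B^{-1}V^T\Big(\sum_{k=1}^tc_k(FW)^{k-1}\Big)FVB^{-1}
\]
for some scalars $c_k$. Horner's rule applies it with $O(1)$ products by $B^{-1}$, $V$ and $V^T$, and $O(t)$ products by $F$ and $W$.

Replace $R^{-3}$ by $R^{-3}/t$ in \eqref{choice}. Then $S=(\log N)^{O(1)}$, and there are at most $N/(tR^2)$ proxies. All the products by $F$ together cost $O(N)$. The matrices $B^{-1}$, $V$ and $W$ are block diagonal, each with at most $(n+1)^m$ different blocks. By Lemma~\ref{mass}, all the products by them cost $N\,2^{O(\sqrt{\log S})}+N^{o(1)}$.
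\end{proof}

\section{Limits on further optimization}\label{limits}

One may ask whether a better expansion or a better tree could replace Lemma~\ref{mass}. The next result shows that any method covering all admissible kernels also applies an arbitrary matrix, approximately, to many vectors. In this section $D=3$, $\gamma=1$, $\Lambda=2$, and $\rho$ is a small absolute constant.

\begin{theorem}[converse]\label{converse}
Let $A$ be an $s\times s$ matrix with $s\ge2$ and entries of modulus at most 1, and let $b\ge1$ be an integer. There are a translation-invariant admissible kernel $K$ and an integer $p=b+O(s^2\log s)$ with the following property. For every $k$, there is a set $X$ of $2sk$ points such that a matrix within $2^{-b}$ of $I_k\otimes A$, in the maximum row sum norm, can be applied in $\cost(K,X,p)+sk$ operations.
\end{theorem}
\begin{proof}
For $0\le i,j<s$, put $x_i=(1,i/s,0)$ and $y_j=(0,-j/s^2,0)$. Then $x_i-y_j=(1,t_{ij},0)$, where $t_{ij}=(is+j)/s^2$. The numbers $\tau_{ij}=t_{ij}/(1+t_{ij}^2)^{1/2}$ lie in $[0,1)$ and are at least $1/(3s^2)$ apart.

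Let $\psi$ be the polynomial of degree less than $s^2$ with $\psi(\tau_{ij})=A_{ij}|x_i-y_j|$. By Lagrange's formula, $|\psi(\tau)|\le\Psi:=2s^2(9s^2)^{s^2}$ for complex $|\tau|\le2$. Define
\[
K(x,y)=\frac{\psi(z_2/|z|)}{\Psi\,|z|},\qquad z=x-y .
\]
If $\rho$ is small, then on the complex neighborhoods in the definition of admissibility, the continuation of $|z|$ has modulus at least $\tfrac12|x-y|$ and that of $z_2/|z|$ has modulus at most 2. So $K$ is admissible.

Scale the $2s$ points by a small factor $h$, and place copies at $k$ fixed distinct locations inside the unit cube. Put the inputs at the copies of the $y_j$, and zero charges elsewhere. Read the outputs at the copies of the $x_i$, and multiply them by $\Psi h$. Within a copy, each resulting entry is within $\Psi2^{-p}$ of $A_{ij}$. The entries between different copies tend to zero as $h\to0$. It suffices to take $p=b+\lceil\log(2s\Psi)\rceil$ and $h$ small.
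\end{proof}

Suppose, for instance, that Theorem~\ref{main} held with a power of $\log p$ in place of $2^{C\sqrt{\log p}}$. Then every such matrix could be applied to $s$ bits, on sufficiently many vectors, in $s(\log s)^{O(1)}$ operations per vector. We do not know whether this is possible.

\begin{corollary}[few particles]\label{few}
For every large even $N$, there are an admissible kernel with the constants above, a set $X$ of $N$ points and $p=O(N^2\log N)$ such that $\cost(K,X,p)=\Omega(N^2/\log N)$. Hence the second term in Theorem~\ref{main} cannot be deleted.
\end{corollary}
\begin{proof}
Let $s=N/2$, and consider sequences of $T\le s^2/4$ operations with $s$ inputs and $s$ outputs. There are at most $(s+T+1)^{2T+s}$ ways to choose the operands and the outputs. For each choice, the real parts of the $s^2$ matrix entries are polynomials of degree at most $T$ in $4T$ real parameters.

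By Warren's theorem \cite{Warren}, $m$ real polynomials of degree at most $d$ in $v\le m$ variables take at most $(4edm/v)^v$ patterns of nonzero signs. Here this is $(es^2)^{4T}$. To produce all $2^{s^2}$ patterns, we therefore need $T=\Omega(s^2/\log s)$. So some matrix with entries $\pm1$ cannot be approximated within $1/2$ in fewer operations. Apply Theorem~\ref{converse} to it, with $k=b=1$.
\end{proof}

\section{Conclusion}

We have shown that the rank of the far-field expansion does not force a power of $p$ into the cost per particle of the FMM. For admissible kernels, in exact arithmetic and with precomputed constants, this cost is $2^{O(\sqrt{\log p})}$ for every distribution once $N\ge2^{p^C}$. In our bounds, the size of $N$ at which the saving begins depends on the number of different local matrices. For self-similar sets and invariant kernels this number is small, and the same bound holds for all $p$ polylogarithmic in $N$.

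Three questions remain open. For arbitrary distributions, our bound gives no improvement when $p$ is proportional to $\log N$. We have no growing lower bound on the cost per particle as $N\to\infty$, although Theorem~\ref{converse} ties any improvement to a question in algebraic complexity. Finally, the batches in Lemma~\ref{mass} are far too large for present computations, and we have not analyzed floating-point errors. It would be useful to know how much of the saving survives at realistic sizes.

\end{document}
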